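\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\E{\mathbb{E}}
\newcommand\hX{\widehat X}
\newcommand\hY{\widehat Y}
\newcommand\cI{\mathcal I}
\newcommand\cJ{\mathcal J}
\newcommand\cK{\mathcal K}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{\huge\bf A quantitative G\'acs--K\"orner theorem\\
from a single entropy inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance $\tau$ of the tension region from the origin measures how far the
mutual information of two finite random variables $X$ and $Y$ is from being
extractable. Csirmaz showed that $\tau>0$ is always witnessed by two further
variables violating the Ingleton inequality. We show that the size of $\tau$
can be witnessed as well. One explicit linear entropy inequality, with eleven
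witness variables, certifies the lower bound $\tau/120-O(\log(2+H(XY)))$ for
every pair. Neither the inequality nor the constants depend on the alphabets.
The entropy of the witnesses is not restricted, and can be exponential in
$H(XY)$ or larger. In contrast, there are pairs with $H(XY)=3n+O(1)$ and
$\tau\ge n-O(\log n)$ on which each inequality derived from the Shannon
inequalities and a common information of $X$ and $Y$ is violated by at most
$O(\log n)$, however large the witnesses are.
\end{abstract}

\section{Preliminaries}\label{sec:intro}

G\'acs and K\"orner \cite{GK} determined when the whole mutual information of
two memoryless sources $X$ and $Y$ can be extracted from each of them: the
joint distribution must split into blocks on which $X$ and $Y$ are independent.
A quantitative form of this condition comes from the tension region of
Prabhakaran and Prabhakaran \cite{PP}. Put
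$$
  \Delta_{XYZ}=I(X;Z|Y)+I(Y;Z|X)+I(X;Y|Z),\qquad
  \tau(X;Y)=\min_Z\Delta_{XYZ}.
$$
Then $\tau(X;Y)$ is the $\ell_1$ distance of the tension region from the
origin, and it vanishes exactly on the distributions of G\'acs and K\"orner. It
is called the entanglement of the pair in \cite{MR2}. It is also the least total
amount by which a point of the Gray--Wyner rate region exceeds the three cut-set
bounds; for the connection between the two regions see \cite{LE}. All random
variables in this paper take finitely many values, juxtaposition denotes the
joint variable, and logarithms are binary.

An upper bound on $\tau$ needs one variable $Z$, while a lower bound is a
statement about all of them. Csirmaz \cite{Cs} observed that a lower bound can
nevertheless be proved by exhibiting random variables, which we call
\emph{witnesses}. The MMRV inequality \cite{MMRV} states that
\begin{equation}\label{eq:MMRV}
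  \Box_{UVXY}+\Delta_{XYZ}\ge0,\quad\text{where}\quad
  \Box_{UVXY}=-I(X;Y)+I(X;Y|U)+I(X;Y|V)+I(U;V)
\end{equation}
is the Ingleton expression. Hence any $U$ and $V$ certify
$\tau(X;Y)\ge-\Box_{UVXY}$. The proof of the G\'acs--K\"orner theorem in
\cite{Cs} constructs witnesses with $\Box_{UVXY}<0$ whenever the block
condition fails.

This gives the sign of $\tau$, but not its size. Matveev and Romashchenko
\cite{MR1} proved that $\Box_{UVXY}\ge-O(\log H(XYUV))$ when $XY$ is a uniform
edge of a balanced expander, although $\tau$ can be proportional to $H(XY)$ for
such a pair \cite{MR2}. The best Ingleton witnesses of some small distributions
are explored in \cite{CC}. Thakor, Chan and Grant \cite{TCG} describe a
distribution by the entropies of auxiliary variables, but the number of their
variables grows with the alphabet. The question is whether a fixed inequality,
with a fixed number of witnesses, can detect that $\tau$ is large for all pairs.

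We show that it can. For variables $X,Y,W$ and $K,M,A,B,D$ let
\begin{align*}
 \lambda={}& I(K;XYW)+H(MB|XK)+H(AD|YK),\\
 \Lambda(X,Y,W)={}& 5\lambda+I(M;X|YW)+H(A|MYW)+H(B|AXY)\\
   &+H(D|MY)+H(A|DBXY)+H(W|AMY).
\end{align*}
Our eleven witnesses are $S,T,P,Q,U,V$ and $K,M,A,B,D$. With the abbreviations
$\hX=XST$ and $\hY=YST$ define
\begin{align}\label{eq:Phi}
 \Phi={}&\Box_{UVPQ}+I(P;\hY|Q)+I(Q;\hX|P)+H(P|\hX)\\
   &+\Lambda(\hX,\hY,Q)+2I(S;Y|X)+2I(T;X|YS).\nonumber
\end{align}
This is a linear combination of the joint entropies of $X$, $Y$ and the
witnesses.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item The inequality $\Phi+2\Delta_{XYZ}\ge0$ holds for all jointly distributed
random variables.
\item There is an absolute constant $c_0$ such that every pair $X,Y$ has
witnesses (of unrestricted entropy) with
$$
   \Phi\le-\tfrac1{60}\,\tau(X;Y)+c_0\log\big(2+H(XY)\big).
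$$
\end{enumerate}
\end{theorem}

Write $\omega(X;Y)$ for the supremum of $-\Phi/2$ over all witnesses. The
theorem is an approximate min--max relation:
$$
  \tfrac1{120}\,\tau(X;Y)-O\big(\log(2+H(XY))\big)\le\omega(X;Y)\le\tau(X;Y).
$$
If $P=X$, $Q=Y$, and $S,T,K,M,A,B,D$ are constant, then $\Phi=\Box_{UVXY}$. Thus
by \cite{Cs} the quantities $\omega$ and $\tau$ vanish together. For an arbitrary
sequence of pairs of entropy $O(n)$, memoryless or not, we get that $\tau=o(n)$
if and only if $\omega=o(n)$. For memoryless sources the logarithmic term
disappears: $\tau$ is additive on independent copies \cite[Theorem 1]{Cs}, so
all limit points of $\omega(X^n;Y^n)/n$ lie between $\tau(X;Y)/120$ and
$\tau(X;Y)$.

The MMRV inequality is proved by a single gluing step. Two distributions with a
common marginal have a joint extension in which they are conditionally
independent over that marginal. So $Z$ may be assumed independent of the
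witnesses given $XY$, and then the Shannon inequalities give (\ref{eq:MMRV}).
Our second result shows that no inequality proved in this way could replace
$\Phi$.

\begin{theorem}\label{thm:random}
For all large $n$ there is a pair $X,Y$ with $H(XY)=3n+O(1)$ and
$\tau(X;Y)\ge n-O(\log n)$ which has the following property. Let $\phi$ be a
linear combination of the joint entropies of $X,Y,W_1,\dots,W_q$ such that, for
some constant $c\ge0$,
\begin{equation}\label{eq:CI}
   \phi+c\,\big(H(Z|X)+H(Z|Y)+I(X;Y|Z)\big)\ge0
\end{equation}
is a consequence of the Shannon inequalities. Then $\phi\ge-c_\phi\log n$ for all
$W_1,\dots,W_q$ distributed jointly with this pair, where $c_\phi$ depends only
on $\phi$.
\end{theorem}

Both $\Delta_{XYZ}$ and $I(W_1\dots W_q;Z|XY)$ are at most the bracket in
(\ref{eq:CI}). Therefore the theorem covers every inequality
$\phi+\Delta_{XYZ}\ge0$ obtained by one gluing over $XY$. Compared with
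\cite{MR1}, it treats all these inequalities instead of Ingleton's only, and the
error does not depend on the witnesses. On the other hand it concerns random
graphs, not all expanders.

The main new step is Lemma \ref{lem:prop} together with Lemma \ref{lem:table}.
They show that when the support of $XY$ has no four-cycles, five witnesses
certify $\tau(X;YW)\le2\tau(X;Y)$ for an arbitrary function $W$ of $XY$. This
lets us plant a pair with a large Ingleton violation on the support, even if
$X,Y$ have no such violation themselves. The proof uses the copy method of Zhang
and Yeung \cite{ZY,DFZ}, and the five witnesses resemble the masked tables of
Feige, Kilian and Naor \cite{FKN}. The two parts of Theorem \ref{thm:main} are
proved in Sections \ref{sec:ineq} and \ref{sec:wit}, and Theorem
\ref{thm:random} in Section \ref{sec:random}.

\section{The inequality}\label{sec:ineq}

Whenever we take an \emph{optimal} $Z$ for a pair, we mean one which attains
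$\tau$ and is independent, given the pair, of all other variables introduced so
far. Gluing provides such a $Z$. The first lemma is a version, with error terms,
of the monotonicity of tension proved in \cite{PP}.

\begin{lemma}\label{lem:mono}
For all random variables,
\begin{enumerate}
\item $\tau(XS;YS)\le\tau(X;Y)+I(S;Y|X)$,
\item $\tau(P;Q)\le\tau(X;YQ)+I(P;Y|Q)+I(Q;X|P)+H(P|X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $Z$ be optimal for $X,Y$, and use $ZS$ for the new pair. We have
$I(X;Z|YS)\le I(XS;Z|Y)=I(X;Z|Y)$, and symmetrically $I(Y;Z|XS)\le I(Y;Z|X)$.
Moreover
\begin{equation}\label{eq:cond}
 I(X;Y|ZS)\le I(X;Y|Z)+I(S;Y|XZ)\le I(X;Y|Z)+I(S;Y|X),
\end{equation}
because $I(S;Y|XZ)\le I(S;YZ|X)=I(S;Y|X)$.

2) Let $Z$ be optimal for the pair $X$, $YQ$, and add the inequalities
\begin{align*}
 I(P;Z|Q)&\le I(P;Y|Q)+I(XP;Z|YQ)=I(P;Y|Q)+I(X;Z|YQ),\\
 I(Q;Z|P)&\le I(Q;X|P)+I(YQP;Z|X)=I(Q;X|P)+I(YQ;Z|X),\\
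 I(P;Q|Z)&\le H(P|X)+I(X;YQ|Z).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:prop}
For all random variables $X,Y,W,K,M,A,B,D$ we have
$\tau(X;YW)\le2\tau(X;Y)+\Lambda(X,Y,W)$.
\end{lemma}
\begin{proof}
Let $Z$ be optimal for $X,Y$, and put $\alpha=I(X;Z|Y)$, $\beta=I(Y;Z|X)$,
$\gamma=I(X;Y|Z)$. The definition of $\lambda$ gives
\begin{equation}\label{eq:l1}
  I(KAD;X|Y)\le\lambda,\qquad I(KMB;YW|X)\le\lambda.
\end{equation}
Using (\ref{eq:cond}) with $K$ in place of $S$, it also gives
\begin{equation}\label{eq:l2}
  I(XMB;YAD|KZ)\le I(X;Y|KZ)+H(MB|XK)+H(AD|YK)\le\gamma+\lambda.
\end{equation}
Let $X'B'$ be a copy of $XB$ over $YZKAD$. That is, $X'B'YZKAD$ has the same
distribution as $XBYZKAD$, and $X'B'$ is independent of $XWMB$ given $YZKAD$. Put
$$
   Z^*=ZX'B'M.
$$
We estimate the three terms of $\Delta$ for the triplet $X$, $YW$, $Z^*$.

By the chain rule, the first term is
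$$
 I(X;Z^*|YW)=I(X;M|YW)+I(X;Z|YWM)+I(X;X'|YWMZ)+I(X;B'|YWMZX').
$$
The second summand is at most $I(XWM;Z|Y)=\alpha$. The third one is at most
$$
 I(XWMKAD;X'|YZ)=I(KAD;X'|YZ)=I(KAD;X|YZ)\le I(KAD;XZ|Y),
$$
and the right hand side equals $I(KAD;X|Y)\le\lambda$. The fourth one is at most
$H(A|MYW)+H(B'|AX'Y)$, where the primes can be dropped. Thus
\begin{equation}\label{eq:t1}
 I(X;Z^*|YW)\le\alpha+\lambda+I(M;X|YW)+H(A|MYW)+H(B|AXY).
\end{equation}

For the second term, adjoin $K$ to $Z^*$ to get
$$
 I(YW;Z^*|X)\le I(YW;KM|X)+I(YW;Z|XKM)+I(YW;X'B'|XKMZ).
$$
The first summand is at most $\lambda$ by (\ref{eq:l1}), and the second is at
most $I(YWKM;Z|X)=\beta$. The third one is at most
$$
 I(XWMYAD;X'B'|KZ)=I(YAD;X'B'|KZ)=I(YAD;XB|KZ).
$$
By (\ref{eq:l2}) we obtain
\begin{equation}\label{eq:t2}
 I(YW;Z^*|X)\le\beta+\gamma+2\lambda.
\end{equation}

The third term satisfies $I(X;YW|Z^*)\le I(X;Y|Z^*)+H(W|YZ^*)$, and
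$$
 I(X;Y|Z^*)\le I(KXM;Y|ZX'B')=I(K;Y|ZX'B')+I(XM;Y|KZX'B').
$$
By (\ref{eq:l1}) and (\ref{eq:l2}),
\begin{align*}
 I(K;Y|ZX'B')&=I(K;Y|ZXB)\le I(KB;YZ|X)=I(KB;Y|X)\le\lambda,\\
 I(XM;Y|KZX'B')&\le I(XM;YADX'B'|KZ)=I(XM;YAD|KZ)\le\gamma+\lambda.
\end{align*}
Finally, $H(W|YZ^*)\le H(D|MY)+H(A|DB'X'Y)+H(W|AMY)$, and the primes can be
dropped again. Thus
\begin{equation}\label{eq:t3}
 I(X;YW|Z^*)\le\gamma+2\lambda+H(D|MY)+H(A|DBXY)+H(W|AMY).
\end{equation}
The right hand sides of (\ref{eq:t1}), (\ref{eq:t2}) and (\ref{eq:t3}) add up to
$\alpha+\beta+2\gamma+\Lambda(X,Y,W)$, and
$\alpha+\beta+2\gamma\le2\tau(X;Y)$.
\end{proof}

The first part of Theorem \ref{thm:main} follows by chaining these estimates.
From (\ref{eq:MMRV}) and part 2) of Lemma \ref{lem:mono},
$$
 -\Box_{UVPQ}\le\tau(P;Q)\le\tau(\hX;\hY Q)+I(P;\hY|Q)+I(Q;\hX|P)+H(P|\hX).
$$
Lemma \ref{lem:prop} gives
$\tau(\hX;\hY Q)\le2\tau(\hX;\hY)+\Lambda(\hX,\hY,Q)$. Applying part 1) of Lemma
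\ref{lem:mono} twice, the second time with the two sides exchanged, we get
$$
 \tau(\hX;\hY)\le\tau(X;Y)+I(S;Y|X)+I(T;X|YS).
$$
Together these say that $\Phi+2\tau(X;Y)\ge0$. As $\tau(X;Y)\le\Delta_{XYZ}$, the
claim follows.

\section{The witnesses}\label{sec:wit}

The \emph{support graph} of a pair is the bipartite graph between its alphabets
$\mathcal X$ and $\mathcal Y$ whose edges are the values $(x,y)$ of positive
probability. Four-cycles always have four distinct vertices. First we show how to
make $\Lambda$ vanish.

\begin{lemma}\label{lem:table}
Let $W=w(X,Y)$, where the function $w$ is constant on the edges of each
four-cycle of the support graph. Then there are $K,M,A,B,D$ with
$\Lambda(X,Y,W)=0$.
\end{lemma}
\begin{proof}
Identify the values of $w$ with distinct elements of a finite cyclic group
$\Gamma$. If $x,x'\in\mathcal X$ have a common neighbor $y$, put
$v(x,x')=w(x,y)-w(x',y)$; otherwise put $v(x,x')=0$. The choice of $y$ does not
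matter, since the difference is zero both when $x=x'$ and when there are two
common neighbors.

Let $K$ be a uniformly random function from $\mathcal X$ to $\Gamma$, independent
of $XY$. Write $N(Y)$ for the set of neighbors of $Y$, and define
$$
  M=K+v(X,\cdot),\qquad B=K(X),\qquad A=K|_{N(Y)},\qquad
  D=\big(K(x')-K(x'')\big)_{x',x''\in N(Y)}.
$$
Then $\lambda=0$, and $M$ is independent of $XYW$. As $X\in N(Y)$, the variables
$AXY$ determine $B$, and $DBXY$ determine $A$. For every $x'\in N(Y)$ we have
$$
   M(x')+w(x',Y)=K(x')+W.
$$
The left hand side is a function of $MY$. Consequently $MY$ determine $D$, $MYW$
determine $A$, and $AMY$ determine $W$. Thus every term of $\Lambda$ is zero.
\end{proof}

A general pair can have many four-cycles. The next lemma sorts the edges into
almost regular classes, in the spirit of \cite{ANSTV}, and bounds $\tau$ in terms
of the number of four-cycles in them. Fix $X,Y$ with distribution $p$, and put
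$L=\log(2+H(XY))$. The constants implied by $O(L)$ are absolute.

\begin{lemma}\label{lem:class}
There is a function $C$ of $XY$ (the \emph{class} of the edge) with $H(C)=O(L)$,
and there are non-negative integer valued functions $i,j,k$ of $C$, such that
\begin{enumerate}
\item within a class, each $y$ has at most $2^i$ neighbors, each $x$ has at most
$2^j$ neighbors, and each edge lies on fewer than $2^{k+1}$ four-cycles;
\item $H(X|YC)\ge\E\,i-O(L)$ and $H(Y|XC)\ge\E\,j-O(L)$;
\item $\tau(X;Y)\le\E\min\{i,j,3\delta\}+O(L)$, where $\delta=i+j-k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For an edge $(x,y)$ let $\ell=\lfloor-\log p(x,y)\rfloor$. The graph $G_\ell$ of
all edges with this value of $\ell$ has fewer than $2^{\ell+1}$ edges. Let
$i=\lceil\log\deg y\rceil$ and $j=\lceil\log\deg x\rceil$, with the degrees taken
in $G_\ell$, and let $G_{\ell ij}$ consist of the edges having the same
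$\ell,i,j$. A \emph{partner} of $(x,y)$ is an edge $(x',y')$ of $G_{\ell ij}$ such
that $(x',y)$ and $(x,y')$ also belong to $G_{\ell ij}$. Here $x'=x$ and $y'=y$
are allowed, so every edge has a partner. Let $k$ be the integer part of the
logarithm of the number of partners, and put $C=(\ell,i,j,k)$. Claim 1) is
immediate.

A non-negative integer variable with mean $t$ has entropy at most
$\log(e(1+t))$. As $\E\,\ell\le H(XY)$ and $i,j,k\le\ell+1$, we have $H(C)=O(L)$.
Hence
\begin{equation}\label{eq:unif}
   H(XY|C)=H(XY)-H(C)\ge\E\,\ell-O(L).
\end{equation}
Each $y$ occurring in the class has degree more than $2^{i-1}$ in $G_\ell$, so
there are at most $2^{\ell+2-i}$ of them. Therefore $H(Y|C)\le\E(\ell-i)+2$.
Subtracting this from (\ref{eq:unif}) gives the first half of 2), and the second
half is symmetric.

To prove 3), note that $\Delta$ for the triplet $X$, $Y$, $ZC$ exceeds the
average of the conditional values of $\Delta_{XYZ}$ given $C$ by at most $2H(C)$.
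So we may choose $Z$ separately in each class. Condition on one class. The
choices $Z=X$ and $Z=Y$ give $\Delta_{XYZ}\le i$ and $\Delta_{XYZ}\le j$,
respectively. As a third choice let $Z$ be a uniformly random partner of $(X,Y)$.
Then $H(Z|XY)\ge k$, while the degree bounds in $G_{\ell ij}$ give
$H(Z|X),H(Z|Y)\le i+j$. Thus $I(X;Z|Y)$ and $I(Y;Z|X)$ are at most $\delta$.
Moreover $H(X|Z)\le i$, $H(Y|Z)\le j$ and $H(Z)\le\ell+1$, so
$$
 I(X;Y|Z)\le i+j-\big(H(XY)+H(Z|XY)-H(Z)\big)\le\delta+\big(\ell+1-H(XY)\big).
$$
The last bracket is non-negative in each class, and its average over the classes
is $O(L)$ by (\ref{eq:unif}). Taking the best of the three choices in each class
proves 3).
\end{proof}

We are ready to prove the second part of Theorem \ref{thm:main}. The witnesses
$S$ and $T$ will remove the four-cycles by the usual method of random sampling
and deletion. The randomness left in $X$ and $Y$ will be used to build $P$ and
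$Q$. For each class put
$$
  \mu=\max\big\{0,\ \min\{\lfloor i/2\rfloor,\ j,\ \lfloor(\delta-8)/3\rfloor\}\big\}.
$$
Then $\min\{i,j,3\delta\}\le9\mu+30$, and so
\begin{equation}\label{eq:mu}
   \E\,\mu\ge\tfrac19\,\tau(X;Y)-O(L).
\end{equation}
For each class choose four uniformly random functions
$$
 f:\mathcal X\to\{0,1\}^{i-2\mu},\quad a:\mathcal X\to\{0,1\}^{2\mu},\quad
 g:\mathcal Y\to\{0,1\}^{j-\mu},\quad b:\mathcal Y\to\{0,1\}^{\mu},
$$
independently of each other and of $XY$. Let $R$ be the collection of all these
functions. In expressions such as $f(X)$ we use the function belonging to the
class $C$.

Call an edge $(x,y)$ \emph{spoiled} if it lies on a four-cycle $x,y,x',y'$ within
its class such that $f(x')=f(x)$ and $g(y')=g(y)$. If $\mu>0$, then a given edge
is spoiled with probability at most
$$
   2^{k+1}\cdot2^{-(i+j-3\mu)}=2^{1+3\mu-\delta}\le2^{-7}.
$$
Let $m=0$ if $(X,Y)$ is spoiled, and $m=\mu$ otherwise. Then
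$\E\,m\ge\frac{127}{128}\E\,\mu$. Define
$$
   S=(C,R,f(X)),\qquad T=(g(Y),m).
$$
Since $R$ is independent of $XY$, and $m$ has at most two values in each class,
\begin{equation}\label{eq:ST}
   I(S;Y|X)\le H(C)=O(L),\qquad I(T;X|YS)\le H(T|YS)\le1.
\end{equation}

If $m>0$, let $\xi=a(X)$ and $\eta=b(Y)$; otherwise let both be the empty string.
Split $\xi$ into two halves $\xi'$ and $\xi''$ of length $m$, and put
$$
   P=(m,\xi'),\qquad Q=\big(m,\ \xi'\wedge(\xi''\oplus\eta)\big),
$$
where the operations are bitwise. Observe that $\hX$ determines $m$ and $\xi$,
and $\hY$ determines $m$ and $\eta$. In particular, $H(P|\hX)=0$, and $Q$ is a
function of $\hX\hY$. We go over the remaining terms of (\ref{eq:Phi}).

\emph{The term $\Lambda$.} Take a four-cycle in the support graph of $\hX,\hY$.
Its vertices share the value of $ST$. So it comes from a four-cycle of the
original graph which lies within one class, and on which $f$ and $g$ are
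constant. Its edges are spoiled, thus $m=0$, and $Q$ has the same value on all
four of them. Lemma \ref{lem:table} provides $K,M,A,B,D$ with
$\Lambda(\hX,\hY,Q)=0$.

\emph{The Ingleton term.} The value of $m$ is determined by $X$, $Y$ and the
functions $f,g$, and the functions $a,b$ are independent of these. Therefore,
given $m$, the string $\xi\eta$ is uniform on $\{0,1\}^{3m}$. The $m$ coordinate
pairs of $P$ and $Q$ are then independent, and each takes the values $00$, $10$,
$11$ with probabilities $\frac12$, $\frac14$, $\frac14$. We complete them to a
member of the well-known four-atom family, see \cite{DFZ}. Let both $U$ and $V$
consist of $m$ and of $m$ further bits. In a coordinate where $PQ$ is $00$ or $11$,
let $UV$ have the same value. Where $PQ$ is $10$, let $UV$ be $01$ or $10$
according to a new fair coin.

In every coordinate, either of the bits of $U$ and $V$ fixes one of the bits of
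$P$ and $Q$. Thus $I(P;Q|U)=I(P;Q|V)=0$. With the binary entropy function $h$,
$$
 I(P;Q)=H(m)+\big(h(\tfrac14)-\tfrac12\big)\E\,m,\qquad
 I(U;V)=H(m)+\big(2h(\tfrac38)-\tfrac74\big)\E\,m.
$$
The two coefficients are $0.3112\ldots$ and $0.1588\ldots$, so by (\ref{eq:mu})
\begin{equation}\label{eq:ing}
 \Box_{UVPQ}\le-0.152\,\E\,m\le-0.15\,\E\,\mu\le-\tfrac1{60}\,\tau(X;Y)+O(L).
\end{equation}

\emph{The terms $I(P;\hY|Q)$ and $I(Q;\hX|P)$.} Given $YC$, there are at most
$2^i$ possible values of $X$, and $(f,a)$ is a random function into
$\{0,1\}^i$. The expected number of other possible values which have the same
image as $X$ is less than one. By Jensen's inequality
$H(X|Y,C,R,f(X),a(X))\le1$, and Lemma \ref{lem:class} gives
$$
   H\big(f(X),a(X)\,|\,YCR\big)\ge H(X|YC)-1\ge\E\,i-O(L).
$$
Now $f(X)$ has $i-2\mu$ bits and $H(T|YS)\le1$, so
$H(a(X)|\hY)\ge2\E\,\mu-O(L)$. Passing from $a(X)$ to $\xi$ discards $2(\mu-m)$
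bits, hence $H(\xi|\hY)\ge2\E\,m-O(L)$. In the same way,
$H(g(Y),b(Y)\,|\,XS)\ge\E\,j-O(L)$. Conditioning on $T$ lowers this by at most
$\E(j-\mu)+1$, and we get $H(\eta|\hX)\ge\E\,m-O(L)$. In other words,
$$
   I(\xi;\hY|m)=O(L),\qquad I(\eta;\hX|m)=O(L).
$$
Given $m$, the pair $PQ$ is independent of $\eta$. Therefore
\begin{equation}\label{eq:leak1}
 I(P;\hY|Q)\le I(PQ;\hY|m)=I(PQ;\hY|m\eta)\le I(\xi;\hY|m\eta)
 \le I(\xi;\hY|m)=O(L).
\end{equation}
Given $P$, the variable $Q$ is independent of $\xi$. Therefore
\begin{equation}\label{eq:leak2}
 I(Q;\hX|P)=I(Q;\hX|m\xi)\le I(\eta;\hX|m\xi)\le I(\eta;\hX|m)=O(L).
\end{equation}

Substituting (\ref{eq:ST})--(\ref{eq:leak2}) into (\ref{eq:Phi}) gives
$\Phi\le-\tau(X;Y)/60+O(L)$, which completes the proof of Theorem
\ref{thm:main}.

\section{Random graphs}\label{sec:random}

It remains to prove Theorem \ref{thm:random}. Pairs with the worst possible
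extractability are known from Kolmogorov complexity \cite{CMRSV} and from
expanders \cite{MR2}; we use a random graph. We show that a common information of
$X$ and $Y$, which does not exist as a random variable, can be adjoined formally
to any extension of the pair while the Shannon inequalities remain almost true.

Take $4^n$ vertices on each side, and include each edge independently with
probability $2^{-n}$. With probability tending to one, all degrees are between
$2^{n-1}$ and $2^{n+1}$, and any $s\ge1$ left and $t\ge1$ right vertices span at
most
\begin{equation}\label{eq:sparse}
   6n\cdot\max\{st\,2^{-n},\,s,\,t\}
\end{equation}
edges. Indeed, by the Chernoff bound a binomial variable exceeds $\theta$ with
probability at most $2^{-\theta}$ when $\theta$ is at least six times its mean.
There are at most $2^{4n\max\{s,t\}}$ choices for the two sets, and
$\sum_{s,t\ge1}2^{-2n\max\{s,t\}}$ tends to zero. Fix such a graph, and let
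$(X,Y)$ be a uniformly random edge. Up to $O(1)$, we have $H(XY)=3n$, and each of
$H(X|Y)$, $H(Y|X)$, $I(X;Y)$ equals $n$.

Consider any finite collection of jointly distributed variables containing $X$
and $Y$. For a subset $\cI$ of them, let $r(\cI)$ be minus the logarithm of the
probability of the observed value of $\cI$. This is a random variable with mean
$H(\cI)$, and it is monotone in $\cI$. For real random variables write
$F\lesssim F'$ if the positive part of $F-F'$ has mean $O(\log n)$, with an
absolute constant. A bounded number of such relations can be added and chained,
even when the choice among them depends on the outcome. If $\nu$ is the
distribution of the outcome and $\nu'$ has total mass at most one, then the
positive part of $\log(\nu'/\nu)$ has mean at most $\E(\nu'/\nu)\le1$. Taking for
$\nu'$ the gluing of the marginals on $\cI$ and $\cJ$ over $\cI\cap\cJ$, and using
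monotonicity, we get
\begin{equation}\label{eq:sub}
   r(\cI\cJ)+r(\cK)\lesssim r(\cI)+r(\cJ)\qquad\text{for }\cK\subseteq\cI\cap\cJ.
\end{equation}

For a subset $\cK$ put $u=r(\cK X)-r(\cK)$, $v=r(\cK Y)-r(\cK)$, and
$z=r(\cK XY)-r(\cK)$. We claim that
\begin{equation}\label{eq:key}
   z\lesssim\max\{u+v-n,\,u,\,v\}.
\end{equation}
Fix the value of $\cK$, and let $\nu$ be the conditional distribution of $XY$.
Group the edges in its support into cells according to $\lfloor u\rfloor$ and
$\lfloor v\rfloor$. The cell of the observed edge has at most $2^{u+1}$ left and
$2^{v+1}$ right vertices. By (\ref{eq:sparse}), the number $N$ of its edges
satisfies $\log N\le\max\{u+v-n,u,v\}+\log(24n)$. Let $\nu'$ spread the
probability of each cell uniformly over its edges. Then
$$
   z=\log N+\log(\nu'/\nu)-\log\nu(\text{cell}).
$$
The positive part of the middle term has mean at most one. The last term is
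non-negative, and its mean is the entropy of two non-negative integers whose means
are at most $2n$. This entropy is $O(\log n)$, which proves (\ref{eq:key}).

First we bound $\tau$. Take an arbitrary random variable $Z$, and let
$\cK=\{Z\}$. As $r(XY)-r(X)\le n+1$, relation (\ref{eq:sub}) gives
$z\lesssim u+n$, and similarly $z\lesssim v+n$. Where the maximum in
(\ref{eq:key}) is $u+v-n$, add these two relations to (\ref{eq:key}). Where it is
$u$, add $z\lesssim v+n$ to twice (\ref{eq:key}), and proceed symmetrically where
it is $v$. In all cases $3z\lesssim2u+2v+n$. Consequently
$$
  \Delta_{XYZ}=H(X|Y)+H(Y|X)+\E(2u+2v-3z)\ge n-O(\log n).
$$

Now let the collection be $X,Y,W_1,\dots,W_q$, and let $Z$ be a new formal
symbol. Define
$$
   r(\cI Z)=\min\{r(\cI)+n,\ r(\cI X),\ r(\cI Y)\}.
$$
The extended function $r$ is still monotone, and (\ref{eq:key}) can be rewritten
as
\begin{equation}\label{eq:key2}
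   r(\cK Z)\lesssim r(\cK X)+r(\cK Y)-r(\cK XY).
\end{equation}
We check that $r$ is also submodular in the sense of $\lesssim$. Let $\cI,\cJ$ be
sets not containing $Z$, and let $\cK=\cI\cap\cJ$. Applying (\ref{eq:sub}) to each
of the three terms in the definition of $r(\cI Z)$ gives
\begin{equation}\label{eq:sub1}
   r(\cI\cJ Z)+r(\cK)\lesssim r(\cI Z)+r(\cJ).
\end{equation}
The other relation we need is
\begin{equation}\label{eq:sub2}
   r(\cI\cJ Z)+r(\cK Z)\lesssim r(\cI Z)+r(\cJ Z).
\end{equation}
Where $r(\cJ Z)=r(\cJ)+n$, it follows from (\ref{eq:sub1}) and
$r(\cK Z)\le r(\cK)+n$; the case $r(\cI Z)=r(\cI)+n$ is symmetric. Where both
minima on the right are attained by adding $X$, or both by adding $Y$, it follows
from (\ref{eq:sub}). Up to symmetry, the remaining case is $r(\cI Z)=r(\cI X)$ and
$r(\cJ Z)=r(\cJ Y)$. Adding the instances
\begin{align*}
   r(\cI XY)+r(\cK X)&\lesssim r(\cI X)+r(\cK XY),\\
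   r(\cI\cJ XY)+r(\cK Y)&\lesssim r(\cI XY)+r(\cJ Y)
\end{align*}
of (\ref{eq:sub}) to (\ref{eq:key2}) yields
$r(\cI\cJ XY)+r(\cK Z)\lesssim r(\cI X)+r(\cJ Y)$. Since
$r(\cI\cJ Z)\le r(\cI\cJ XY)$, this proves (\ref{eq:sub2}).

It follows that the set function $\E\,r$ satisfies each monotonicity and
submodularity inequality up to $O(\log n)$, and it agrees with the entropy on sets
not containing $Z$. The left hand side of (\ref{eq:CI}) is a fixed non-negative
combination of these inequalities, so its value at $\E\,r$ is at least
$-O(\log n)$, with a constant depending only on $\phi$. We have $r(XZ)=r(X)$,
$r(YZ)=r(Y)$, $r(XYZ)=r(XY)$, and, for large $n$, $r(Z)=n$. Hence the bracket in
(\ref{eq:CI}) takes the value $I(X;Y)-n=O(1)$ at $\E\,r$. Therefore
$\phi\ge-c_\phi\log n$, which proves Theorem \ref{thm:random}.

\begin{thebibliography}{99}
\bibitem{ANSTV} N.~Alon, I.~Newman, A.~Shen, G.~Tardos, and N.~Vereshchagin,
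``Partitioning multi-dimensional sets in a small number of `uniform' parts,''
\emph{European J. Combin.}, vol.~28, 2007.

\bibitem{CMRSV} A.~Chernov, An.~Muchnik, A.~Romashchenko, A.~Shen, and
N.~Vereshchagin, ``Upper semi-lattice of binary strings with the relation `$x$ is
simple conditional to $y$','' \emph{Theoret. Comput. Sci.}, vol.~271, 2002.

\bibitem{Cs} L.~Csirmaz, ``A short proof of the G\'acs--K\"orner theorem,''
arXiv:2306.14718, 2023.

\bibitem{CC} L.~Csirmaz and E.~P.~Csirmaz, ``On the structure and geometry of the
Ingleton region for pairs of random variables,'' arXiv:2612.04559, 2026.

\bibitem{DFZ} R.~Dougherty, C.~Freiling, and K.~Zeger, ``Non-Shannon information
inequalities in four random variables,'' arXiv:1104.3602, 2011.

\bibitem{FKN} U.~Feige, J.~Kilian, and M.~Naor, ``A minimal model for secure
computation,'' in \emph{Proc. 26th ACM Symp. Theory of Computing}, 1994.

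\bibitem{GK} P.~G\'acs and J.~K\"orner, ``Common information is far less than
mutual information,'' \emph{Probl. Control Inform. Theory}, vol.~2, 1973.

\bibitem{LE} C.~T.~Li and A.~El~Gamal, ``Extended Gray--Wyner system with
complementary causal side information,'' arXiv:1701.03207, 2017.

\bibitem{MMRV} K.~Makarychev, Yu.~Makarychev, A.~Romashchenko, and
N.~Vereshchagin, ``A new class of non-Shannon-type inequalities for entropies,''
\emph{Commun. Inf. Syst.}, vol.~2, 2002.

\bibitem{MR1} R.~Matveev and A.~Romashchenko, ``Spectral conditions for the
Ingleton inequality,'' arXiv:2602.16536, 2026.

\bibitem{MR2} R.~Matveev and A.~Romashchenko, ``Beyond mutual information:
Extension profiles and shape functions of random variable pairs,''
arXiv:2606.23849, 2026.

\bibitem{PP} V.~M.~Prabhakaran and M.~M.~Prabhakaran, ``Assisted common
information with an application to secure two-party sampling,'' \emph{IEEE Trans.
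Inf. Theory}, vol.~60, 2014.

\bibitem{TCG} S.~Thakor, T.~Chan, and A.~Grant, ``Capacity bounds for networks
with correlated sources and characterisation of distributions by entropies,''
arXiv:1607.02822, 2016.

\bibitem{ZY} Z.~Zhang and R.~W.~Yeung, ``On characterization of entropy function
via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\end{thebibliography}
\end{document}
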